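# On the Number of Redundant Sensors in Collaborative State Estimation: Dimension-Free Bounds for Freely Designed Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding sensors to a network never increases the steady-state error covariance of its Kalman filter. This paper determines how many sensors it takes to reduce that covariance substantially in every direction. The process is linear, time-invariant, Gaussian and controllable from its noise. The original network is detectable, and the output rows of the added scalar sensors can be chosen freely. Two main results are proved, with absolute constants $c$. First, the least number of sensors that bring the posterior covariance between one quarter and one half of its original value lies between $d/4$ and $cd$, where $d$ is an explicit index of the original filter. Second, any set of redundant sensors with effective dimension $D$ can be replaced by at most $cD/\varepsilon$ sensors, losing at most a factor $1+\varepsilon$ in every direction, for $0<\varepsilon\le1$. The order $D/\varepsilon$ is optimal in the worst case. Neither bound involves the state dimension. Both upper bounds are existence results, and a randomized algorithm attains the first up to a squared logarithm of the dimension.

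**Keywords:** Redundant sensors, Sensor design, Kalman filter, Riccati equation, Bounded mean oscillation.

## 1. Introduction

A sensor network usually contains more sensors than observability requires. The additional sensors improve the estimate, but each must be installed, powered and read. A designer therefore needs to know how many of them a given improvement costs.

Rank conditions do not answer this question. One added sensor can improve the estimate strictly in every direction, while its improvement in the worst direction is exponentially small in the state dimension. In other systems of the same size, a few sensors halve the error in all directions. This paper identifies the quantity that separates these cases.

### 1.1 Related Works

Ren, Duan, Duan and Shi [1] prove that active redundant sensors strictly reduce the mean square error. They characterize strict reduction of the whole covariance matrix through symplectic matrices, and they propose an iterative design method for a given number of sensors. They emphasize the matrix itself, because a scalar metric can hide directions that do not improve. Their criterion gives neither the size of the matrix improvement nor the number of sensors it needs.

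Most design results concern scalar metrics. Belabbas [2] finds the optimal sensor for generic stable systems at small gain. Trélat and Zuazua [3] study how optimal Gramian design depends on the rank. Selection from a finite set admits no constant-factor approximation unless P = NP [4]. Exponential limitations caused by having few actuators appear in [5].

For matrix guarantees, the closest general tool is spectral sparsification [6]. Applied to the sensor information matrix, it retains $O(n/\varepsilon^2)$ sensors in state dimension $n$. For a single matrix product, the dimension can be replaced by the stable rank [7]. A filter, however, must be approximated at all frequencies at once, and causally. Time-varying schedules can use few devices per step on average [8], but the sensors considered here are fixed.

In dynamical sampling, frames generated by finitely many orbits of a normal operator are characterized in [9]. For a general contraction, the number of orbits in an exact Parseval frame is at least its defect rank [10]. Lemma 6 below replaces this rank by a multiple of $d$ for nearly Parseval frames. The quantity $d$ itself is known in operator theory, where its finiteness is called uniform trace boundedness [11].

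### 1.2 Contributions

All results hold under Assumptions 1 and 2 below, for sensors with unconstrained output rows.

1. **Effect Analysis.** Theorem 1 bounds the relative improvement that $m$ sensors give in the worst direction by $e^{1-d/m}/\gamma$. Here $\gamma$ compares the smoother of the original network with its filter.
2. **Design with the Optimal Order of Sensors.** Theorem 2 shows that $cd$ sensors halve the covariance. Corollary 1 gives the resulting two-sided count for each individual system.
3. **Replacement of Redundant Sensors.** Theorem 3 replaces any set of redundant sensors by at most $cD/\varepsilon$ sensors, with a loss of at most $1+\varepsilon$.
4. **Design Algorithm.** Algorithm 1 halves the covariance with $O(d\ln^2(2n))$ sensors.

The main new tool is Lemma 5. It turns a causal filter of small Frobenius norm into a causal filter of small rank, with no dependence on its size or order.

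**Notation.** $M^T$ and $M^H$ are the transpose and conjugate transpose. $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Matrix inequalities refer to the semidefinite order. $\mathbb D$ and $\mathbb T$ are the unit disc and circle, $H^2$ and $H^\infty$ are the Hardy spaces on $\mathbb D$, and $z$ is the unit delay. Bounds on functions hold almost everywhere on $\mathbb T$. The measure of a set $E$ is $|E|$. The letter $c$ denotes a positive absolute constant that may change between occurrences.

## 2. Problem Formulation and Preliminaries

### 2.1 Modeling Formulation

The process, the original network and the redundant sensors are
$$x_{k+1}=Ax_k+w_k,\qquad \bar y_k=\bar Cx_k+\bar v_k,\qquad \tilde y_k=\tilde Cx_k+\tilde v_k,$$
with $x_k\in\mathbb R^n$. The noises are independent, white and Gaussian. The process noise has covariance $Q$, and the measurement noises are normalized to identity covariance. Each row of $\tilde C$ is one sensor. Put $G_0=\bar C^T\bar C$ and $G_1=\tilde C^T\tilde C$. A real matrix $G_1\ge0$ is realized by $m$ sensors exactly when its rank is at most $m$.

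**Assumption 1.** $(A,\sqrt Q)$ is controllable.

**Assumption 2.** $(A,\bar C)$ is detectable.

These assumptions are weaker than those of [1]. They allow singular or unstable $A$, and they allow $\bar C=0$ when $A$ is stable.

The steady-state posterior covariance $\Sigma=\Sigma(G_1)$ is the unique positive definite solution of
$$\Sigma^{-1}=P^{-1}+G_0+G_1,\qquad P=A\Sigma A^T+Q. \tag{1}$$
Here $P$ is the prior covariance. The steady-state filter is stable, and the time-varying covariance converges to $\Sigma$ [12]. The values for $G_1=0$ are denoted by $\bar\Sigma$ and $\bar P$.

### 2.2 Problem Statement

**Problem 1.** Given $\rho<1$, how many redundant sensors are needed to obtain $\Sigma\le\rho\bar\Sigma$?

**Problem 2.** Given redundant sensors $G_1$ and $\varepsilon>0$, how many sensors are needed in their place to obtain $\Sigma\le(1+\varepsilon)\Sigma(G_1)$?

For Problem 1, define
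$$T=\bar\Sigma^{1/2}\bar P^{-1}A\bar\Sigma^{1/2},\qquad \hat Q=I-\bar\Sigma^{1/2}A^T\bar P^{-1}A\bar\Sigma^{1/2},\qquad W(\Gamma)=\sum_{k\ge0}(T^T)^k\Gamma T^k .$$
The matrix $T$ is the Schur stable error transition matrix of the original filter, in coordinates where $\bar\Sigma=I$. In these coordinates $\bar P\ge AA^T$ and $\bar P\ge I$, so
$$0\le\hat Q\le I-T^TT. \tag{2}$$
Thus $T$ is a contraction. Since $W(I-T^TT)=I$, the matrix $S=W(\hat Q)$ satisfies $0\le S\le I$. It is the normalized error covariance of the steady-state smoother of the original network. Put $\gamma=\lambda_{\min}(S)$. If $\bar C=0$, then $\gamma=1$.

One always has $\gamma>0$. Otherwise some $v\ne0$ would satisfy $Tv=\lambda v$ and $\hat Qv=0$. In the same coordinates, this gives $v=\lambda A^Tv$ and $Av=\lambda\bar Pv=Av+\lambda Qv$. Hence $Qv=0$, contradicting Assumption 1.

**Definition 1.** The *index* of the original network is
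$$d=\sup_{z\in\mathbb D}\,(1-|z|^2)\,\big\|(I-T^TT)^{1/2}(I-zT)^{-1}\big\|_F^2 .$$

Let $T_z=(T-\bar zI)(I-zT)^{-1}$. For symmetric $M$, expansion gives
$$M-T_z^HMT_z=(1-|z|^2)(I-zT)^{-H}(M-T^TMT)(I-zT)^{-1}. \tag{3}$$
Hence $T_z$ is a contraction and $d=\sup_z\operatorname{tr}(I-T_z^HT_z)$. Since $T_z$ is singular when $\bar z$ is an eigenvalue of $T$, one has $1\le d\le n$.

**Definition 2.** Let $P$ be the prior covariance with $G_1$ added, and let $P_z=(1-|z|^2)P+|z|^2Q$. The *effective dimension* of the redundant sensors is
$$D(G_1)=\sup_{z\in\mathbb D}\operatorname{tr}\Big[G_1\big(G_0+G_1+(I-zA)^HP_z^{-1}(I-zA)\big)^{-1}\Big].$$

The inverse exists by detectability, and $D(G_1)\le\operatorname{rank}G_1$. At $z=0$ the trace is $\operatorname{tr}(G_1\Sigma)$, the usual number of degrees of freedom for signal. Both indices are suprema of explicit functions of two real variables.

### 2.3 Preliminaries

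For a bounded function $f$ from $\mathbb T$ to a normed space, the mean oscillation (BMO) seminorm is
$$\|f\|_*=\sup_{\text{arcs }\mathcal I}\ \inf_a\ \frac1{|\mathcal I|}\int_{\mathcal I}\|f-a\| .$$
Write $f_{\mathcal I}$ for the mean on $\mathcal I$, $\omega_z$ for harmonic measure at $z$, and $f(z)=\int f\,d\omega_z$. The next two lemmas are known.

**Lemma 1.** Let $f$ take values in a finite-dimensional complex normed space. The following hold with constants independent of the space.

(a) $\|f\|_*$ is comparable to $\sup_z\int\|f-f(z)\|\,d\omega_z$.

(b) For $L\ge1$, the subset of $\mathcal I$ where $\|f-f_{\mathcal I}\|>cL\|f\|_*$ has measure at most $e^{-L}|\mathcal I|$.

(c) There is $g\in H^\infty$ with $\|f-g\|\le c\|f\|_*$.

*Proof.* Parts (a) and (b) are the Garsia and John–Nirenberg estimates, whose proofs [13, Ch. VI] apply to any norm. Part (c) is vector-valued duality [14]. Its standard martingale proof is included to show that the constant is absolute.

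The distance from $f$ to $H^\infty$ is the supremum of $|\int\langle f,F\rangle\,d\omega_0|$ over dual-valued polynomials $F$ with $F(0)=0$ and $\int\|F\|\,d\omega_0\le1$. Run Brownian motion from $0$ until it leaves $\mathbb D$, and let $F^*$ be the maximum of $\|F\|$ along the path. Since $\|F\|^{1/2}$ is subharmonic, Doob's inequality gives $\mathbb EF^*\le4$.

Split the martingale $F$ at the first times its norm reaches $2^j$, $j\in\mathbb Z$. The $j$th increment has conditional mean zero and norm at most $3\cdot2^j$, and it vanishes unless $F^*\ge2^j$. When pairing it with $f$, subtract the value of $f$ at the start of the increment. By (a), the pairing is at most $c\|f\|_*2^j\Pr(F^*\ge2^j)$. Summing over $j$ proves (c). ∎

**Lemma 2.** Let $\Omega\in\mathbb R^{k\times N}$ have independent Gaussian entries of mean $0$ and variance $1/k$. Let $\|M\|\le2$, $\|M\|_F^2\le2b$, $u\ge1$ and $b+u\le k$. Each of the inequalities
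$$\|M^H(\Omega^T\Omega-I)M\|\le c\sqrt{(b+u)/k},\qquad \|\Omega M\|_F\le\|M\|_F+c\sqrt{u/k}$$
fails with probability at most $e^{-u}$. Also $\mathbb E\|\Omega\|\le1+\sqrt{N/k}$.

The first inequality is the sample covariance bound of [15], applied to $[\operatorname{Re}M,\operatorname{Im}M]$. The other statements are standard Gaussian estimates.

## 3. The Effects of Redundant Sensors

The inverse of a difference of Riccati solutions classically satisfies a Lyapunov equation. The following form of this principle preserves the number of sensors.

**Lemma 3.** Suppose Assumptions 1 and 2 hold, and use coordinates with $\bar\Sigma=I$. For real $Z>0$, the covariance $\Sigma=(I+Z^{-1})^{-1}$ is attained with $m$ redundant sensors if and only if
$$Z=W(\Gamma)-S\quad\text{for some real }\Gamma\ge0\text{ of rank at most }m.$$
In that case
$$G_1=Z^{-1}-T(Z+\hat Q)^{-1}T^T. \tag{4}$$

*Proof.* One has $A\Sigma A^T+Q=\bar P-A(I+Z)^{-1}A^T$. By the Woodbury identity, its inverse is $\bar P^{-1}+T(Z+\hat Q)^{-1}T^T$. Since $\bar P^{-1}+G_0=I$, equation (1) is equivalent to (4).

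The matrix in (4) and $\Gamma=Z+\hat Q-T^TZT$ are the two Schur complements of
$$\begin{bmatrix}Z^{-1}&T\\T^T&Z+\hat Q\end{bmatrix}.$$
Both diagonal blocks are positive definite, so the complements have the same inertia. Finally, the equation defining $\Gamma$ is equivalent to $Z=W(\Gamma)-S$. ∎

**Theorem 1.** Suppose Assumptions 1 and 2 hold. If $m\ge1$ redundant sensors give $\sigma\bar\Sigma\le\Sigma\le\rho\bar\Sigma$, where $0<\sigma\le\rho<1$, then
$$1-\rho\le\frac{e^{1-d/m}}{\gamma+\sigma}. \tag{5}$$

*Proof.* In Lemma 3, $\sigma I\le Z\le\frac{\rho}{1-\rho}I$. Hence $M=W(\Gamma)=S+Z$ has condition number at most $\kappa=1/((1-\rho)(\gamma+\sigma))$. It suffices to show that $d\le m(1+\ln\kappa)$. This is clear if $m\ge n$, so let $m<n$.

Fix $z$ with $T_z$ invertible. Let $\tau_i$ and $\tilde\tau_i$ be the singular values of $T_z$ and $M^{1/2}T_zM^{-1/2}$, in increasing order. By (3), the second matrix is a contraction with $\tilde\tau_i=1$ for $i>m$. Also $\tilde\tau_i^2\ge\tau_i^2/\kappa$. The determinants agree, so $\prod_{i>m}\tau_i^2\ge\kappa^{-m}$. Therefore
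$$\sum_i(1-\tau_i^2)\le m-\sum_{i>m}\ln\tau_i^2\le m+m\ln\kappa .$$
Continuity covers the finitely many remaining values of $z$. ∎

**Remark 1.** The right side of (5) is at most $e^{1-d/m}/\gamma$, whatever the sensor gains. The strict improvement characterized in [1] is therefore exponentially small in $d/m$ when $\gamma$ is fixed.

## 4. The Design of the Redundant Sensors

### 4.1 Causal filters of small rank

A random projection compresses a matrix of small Frobenius norm at most frequencies, but it may fail at a few. The next lemma switches between projections so that none is used where it fails. The switching has small mean oscillation, so Lemma 1(c) can restore causality.

The lemma is a variant of Uchiyama's partition of unity [16], which extends work of Garnett and Jones. The constant in [16] depends on the number of sets. Here it is absolute, and at most two functions are active at each point.

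**Lemma 4.** There is an absolute constant $L_0$ with the following property. Let $L\ge L_0$, and let $\{E_\alpha\}$ be measurable subsets of $\mathbb T$. Suppose that each arc $\mathcal I$, including $\mathbb T$, has some $\alpha$ with $|E_\alpha\cap\mathcal I|\le e^{-L}|\mathcal I|$. Then there are countably many functions $f_j:\mathbb T\to[0,1]$, each with a label $\alpha_j$ and one of two colors, such that:

(i) $\sum_jf_j=1$, and at each point at most one function of each color is nonzero;

(ii) $f_j=0$ almost everywhere on $E_{\alpha_j}$;

(iii) the $\ell^1$-valued function $f=(f_j)$ satisfies $\|f\|_*\le c/L$.

*Proof.* Put $\eta=e^{-L/2}$ and $t=1/(2\eta)$, and take $L_0$ so large that $t\ge40^2$. Let $\mathcal M$ be the uncentered maximal operator on the line. It satisfies $|\{\mathcal Mv>\lambda\}|\le2\|v\|_1/\lambda$. Call an open interval $\mathcal J$ *$\alpha$-safe* if $|E_\alpha\cap\mathcal Q|\le\eta|\mathcal Q|$ for every subinterval $\mathcal Q$ sharing an endpoint with $\mathcal J$.

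*Step 1: splitting a safe interval.* Let $\mathcal J$ be $\alpha$-safe. Divide it into consecutive intervals $\mathcal J_i$, $i\in\mathbb Z$, each as long as its distance from the boundary of $\mathcal J$. Neighboring lengths differ by a factor of two, and $|E_\alpha\cap\mathcal J_i|\le2\eta|\mathcal J_i|$. Choose $\beta_i$ from the hypothesis for the arc $\mathcal J_i\cup\mathcal J_{i+1}$, and set
$$u_i=\mathbf 1_{\mathcal J_i\cup\mathcal J_{i+1}}\big(\eta^{-1}\mathbf 1_{E_\alpha}+\eta^{-2}\mathbf 1_{E_{\beta_i}}\big).$$
Then $\|u_{i-1}+u_i\|_1\le18|\mathcal J_i|$. So some interior point $s_i$ of $\mathcal J_i$ has $\mathcal M(u_{i-1}+u_i)(s_i)\le40$.

Call $\mathcal I=(s_i,s_{i+1})$ a *cell* with label $\beta_i$, and put $v=u_i\mathbf 1_{\mathcal I}$. The cells tile $\mathcal J$ up to a null set. One has $\mathcal Mv\le40$ at both endpoints of $\mathcal I$, and hence everywhere outside $\mathcal I$. There are three consequences.

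- The open set $\{\mathcal Mv>t\}$ lies in $\mathcal I$ and has measure at most $80|\mathcal I|/t\le|\mathcal I|/2$.
- Each of its components is $\beta_i$-safe, since $\mathcal Mv\le t$ at the endpoints and $t\eta^2\le\eta$.
- Almost every other point of $\mathcal I$ has $v\le t<1/\eta$, and so lies outside $E_\alpha\cup E_{\beta_i}$.

Define
$$\varphi_{\mathcal I}=\min\Big\{1,\ \frac{\ln^+(\mathcal Mv/40)}{\ln(t/40)}\Big\}.$$
This function vanishes outside $\mathcal I$ and equals $1$ on $\{\mathcal Mv>t\}$. The Coifman–Rochberg theorem [17] states that $\|\ln\mathcal Mv\|_*\le c$ for nonzero integrable $v$. Hence $\|\varphi_{\mathcal I}\|_*\le c/L$.

If $\mathcal Q\subset\mathcal I$ shares an endpoint with $\mathcal I$, double it across that endpoint. Since $\varphi_{\mathcal I}$ vanishes on the new half,
$$\int_{\mathcal Q}\varphi_{\mathcal I}\le c|\mathcal Q|/L. \tag{6}$$

*Step 2: recursion.* Choose $\alpha_0$ with $|E_{\alpha_0}|\le\eta^2|\mathbb T|$. By the maximal inequality on the circle, one can cut $\mathbb T$ at a point to obtain an $\alpha_0$-safe interval. Call this interval the root, with label $\alpha_0$ and generation $0$. Step 1 produces the cells of generation $1$. Apply Step 1 to the safe components inside each cell to produce its children, and continue.

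Give the root and each cell a coordinate in $\ell^1$, colored by the parity of the generation. Let $e_{\mathcal I}$ and $e_{\mathcal I}^-$ be the unit vectors of a cell and of its parent. The total measure of the cells at least halves with each generation, so almost every point lies in a last cell $\mathcal I$. At such a point, let $f$ equal
$$g_{\mathcal I}=(1-\varphi_{\mathcal I})e_{\mathcal I}^-+\varphi_{\mathcal I}e_{\mathcal I}.$$
Properties (i) and (ii) follow.

*Step 3: oscillation.* On every cell, $\|f-e_{\mathcal I}^-\|_1\le2\varphi_{\mathcal I}$. If an arc $\mathcal Q$ is not contained in $\mathcal I$, each piece of $\mathcal Q\cap\mathcal I$ shares an endpoint with $\mathcal I$. So (6) gives
$$\int_{\mathcal Q\cap\mathcal I}\|f-e_{\mathcal I}^-\|_1\le c|\mathcal Q\cap\mathcal I|/L. \tag{7}$$
If no cell contains $\mathcal Q$, summing (7) over generation $1$ bounds the oscillation on $\mathcal Q$. Otherwise, let $\mathcal I$ be the smallest cell containing $\mathcal Q$. Summing (7) over its children gives $\int_{\mathcal Q}\|f-g_{\mathcal I}\|_1\le c|\mathcal Q|/L$. Since $\|g_{\mathcal I}\|_*\le c/L$, property (iii) follows. ∎

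**Lemma 5.** For each $a\ge1$ there is a constant $c_a$ with the following property. Let $K\in H^\infty$ be a square matrix function of any size, with $\|K\|\le a$ and $\|K\|_F^2\le b$. Then there are $Y,U,V\in H^\infty$ such that
$$I-Y(I-K)=UV,\qquad \|Y\|\le2(1+a),$$
and $V$ has at most $c_ab$ rows.

*Proof.* It suffices to find $U_*,V\in H^\infty$, with inner dimension at most $c_ab$, such that $R=U_*V-K^2$ has norm at most $1/2$. One then takes
$$Y=(I+R)^{-1}(I+K),\qquad U=(I+R)^{-1}U_* .$$
If $b\le1/2$, inner dimension zero suffices. Otherwise, after doubling $b$, assume $b\ge1$. Put $\nu(M)=\operatorname{ess\,sup}\max\{\|M\|,\|M\|_F/\sqrt b\}$.

*Step 1: halving the inner dimension.* Let $U,V\in H^\infty$ satisfy $\nu(U),\nu(V)\le1$ and have inner dimension $N\ge c_*b$, where $c_*$ is large. Put
$$k=\lfloor N/4\rfloor,\qquad L=\sqrt N,\qquad \delta_N=\sqrt{b/N}+N^{-1/4},\qquad M=[U^H,V].$$
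For $\Omega\in\mathbb R^{k\times N}$, let $E_\Omega\subset\mathbb T$ be the set where one of the following fails:
$$\|M^H(\Omega^T\Omega-I)M\|\le c\delta_N,\qquad \|\Omega U^H\|_F,\ \|\Omega V\|_F\le(1+c\delta_N)\sqrt b. \tag{8}$$

For Gaussian $\Omega$, Lemma 2 with $u=L+2$ shows that almost every point belongs to $E_\Omega$ with probability at most $e^{-L}/2$. Also $\Pr(\|\Omega\|\le7)\ge1/2$. By Fubini's theorem, the sets $E_\Omega$ with $\|\Omega\|\le7$ satisfy the hypothesis of Lemma 4. Let $f_j$ and $\Omega_j$ be the resulting functions and labels, and define
$$\Xi=\begin{bmatrix}\sum_{j\text{ of color }1}\sin(\pi f_j/2)\,\Omega_j\\[2pt] \sum_{j\text{ of color }2}\sin(\pi f_j/2)\,\Omega_j\end{bmatrix}.$$

By (i), $\Xi^T\Xi$ is a convex combination of the active matrices $\Omega_j^T\Omega_j$. By (ii), the inequalities (8) therefore hold almost everywhere with $\Xi$ in place of $\Omega$. By (iii), $\|\Xi\|_*\le c/L$ in the spectral norm.

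Lemma 1(c) gives $\Xi_1,\Xi_2\in H^\infty$ within $c/\sqrt N$ of $\Xi^T$ and $\Xi$, respectively. Then $U'=U\Xi_1$ and $V'=\Xi_2V$ have inner dimension $2k\le N/2$, and
$$\nu(U'),\ \nu(V')\le1+c\delta_N,\qquad \|U'V'-UV\|\le c\delta_N .$$

*Step 2: iteration.* Start from $U=V=K$. Apply Step 1, after scaling, until the inner dimension is below $c_*b$. The dimensions at least halve, so the numbers $\delta_N$ that occur sum to at most $c\,c_*^{-1/4}$. This bound does not depend on the initial dimension. Choose $c_*$ large in terms of $a$. Then $\nu$ stays below $2a$, and the total change in the product is at most $1/2$. ∎

### 4.2 A prescribed reduction in every direction

By Lemma 3, Problem 1 asks for a low-rank Gramian in a prescribed range. The next lemma supplies one.

**Lemma 6.** Let $T$ be a real Schur stable contraction with index $d$. Let $0<\varepsilon\le1$, and let $\Gamma_0$ be real with $0\le\Gamma_0\le I-T^TT$. There is a real $\Gamma\ge0$ of rank at most $cd/\varepsilon^4$ such that
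$$W(\Gamma_0)-\varepsilon I\le W(\Gamma)\le W(\Gamma_0).$$

*Proof.* Put $\Delta=(I-T^TT)^{1/2}$ and
$$h_a(z)=\Delta(I-zT)^{-1}a,\qquad \Theta(z)=-T^T+z\Delta(I-zT)^{-1}(I-TT^T)^{1/2}.$$
The following facts about the characteristic function $\Theta$ are standard [18, Ch. VI]. It is unitary on $\mathbb T$. The map $a\mapsto h_a$ is an isometry from $\mathbb C^n$ into $H^2\ominus\Theta H^2$. Moreover,
$$I-\Theta(z)\Theta(z)^H=(1-|z|^2)\Delta(I-zT)^{-1}(I-zT)^{-H}\Delta .$$
Thus $\int\|\Theta-\Theta(z)\|_F^2\,d\omega_z=n-\|\Theta(z)\|_F^2\le d$. By Lemma 1(a),
$$\|\Theta\|_*\le c\sqrt d\quad\text{in the Frobenius norm}. \tag{9}$$

*Step 1: an almost contractive approximate inverse.* Let $L\ge L_0$. For each arc $\mathcal I$, let $E_{\mathcal I}$ be the subset of $\mathbb T$ where $\|\Theta-\Theta_{\mathcal I}\|_F>cL\sqrt d$. By Lemma 1(b), Lemma 4 applies to these sets. The function $X_0=\sum_jf_j\Theta_{\mathcal I_j}^H$ satisfies
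$$\|X_0\|\le1,\qquad \|X_0-\Theta^H\|_F\le cL\sqrt d .$$
Its mean oscillation is at most $c/L$ in the spectral norm and at most $cL\sqrt d$ in the Frobenius norm.

Apply Lemma 1(c) with the norm $\max\{L\|\cdot\|,\|\cdot\|_F/(L\sqrt d)\}$, and take $L$ to be a large absolute multiple of $1/\varepsilon$. This gives $X\in H^\infty$ such that $B=\Theta X$ satisfies
$$\|B\|\le1+\varepsilon/2,\qquad \|I-B\|_F\le c\sqrt d/\varepsilon .$$

*Step 2: a filter that nearly fixes every $h_a$.* Put $r=1/(1+\varepsilon)$ and $K=(I-B)(I-rB)^{-1}$. Since $\|rB\|\le(1+r)/2$, one has $\|(I-rB)^{-1}\|\le4/\varepsilon$ and
$$\|(rI-rB)x\|^2-\|(I-rB)x\|^2=(1-r)\big(2\operatorname{Re}\langle rBx,x\rangle-(1+r)\|x\|^2\big)\le0 .$$
Hence $\|K\|\le1+\varepsilon$ and $\|K\|_F^2\le cd/\varepsilon^4$.

Also $I-K=(1-r)\Theta X(I-rB)^{-1}$, so $(I-K)h_a$ is orthogonal to $h_a$. It follows that
$$\|(I-K)h_a\|_{H^2}^2=\|Kh_a\|_{H^2}^2-\|a\|^2\le3\varepsilon\|a\|^2 .$$
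Lemma 5, with norm bound $2$, gives $U,V$ of inner dimension $m\le cd/\varepsilon^4$ such that
$$\|h_a-UVh_a\|_{H^2}^2\le108\,\varepsilon\|a\|^2. \tag{10}$$

*Step 3: return to a Gramian.* Write $\Gamma_0^{1/2}=J\Delta$ with $\|J\|\le1$. Then $\|Jh_a\|_{H^2}^2=a^HW(\Gamma_0)a$. The closure of $JUH^2$ is shift invariant and has $m$ generators. By the Beurling–Lax theorem, it has an orthonormal basis $\{z^k\phi_j:k\ge0,\ j\le m'\}$ with $m'\le m$.

Define the $m'\times n$ matrix $F$ by $(Fa)_j=\langle Jh_a,\phi_j\rangle$. The backward shift maps $h_a$ to $h_{Ta}$, so $\langle Jh_a,z^k\phi_j\rangle=(FT^ka)_j$. The projection of $Jh_a$ onto this subspace therefore has squared norm $a^HW(F^HF)a$. By (10),
$$W(\Gamma_0)-108\,\varepsilon I\le W(F^HF)\le W(\Gamma_0).$$
These inequalities remain true for $\Gamma=\operatorname{Re}(F^HF)$, which has rank at most $2m$. Replacing $\varepsilon$ by $\varepsilon/108$ completes the proof. ∎

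**Theorem 2.** Suppose Assumptions 1 and 2 hold, and let $0<\rho\le1/2$. There is a set of at most $cd/\rho^4$ redundant sensors for which
$$\tfrac\rho2\,\bar\Sigma\le\Sigma\le\rho\,\bar\Sigma. \tag{11}$$
Their information matrix satisfies $G_1\le(2/\rho)\bar\Sigma^{-1}$.

*Proof.* Normalize $\bar\Sigma=I$ and put
$$\Gamma_\rho=\hat Q+\tfrac{5\rho}6(I-T^TT).$$
Then $W(\Gamma_\rho)=S+\frac{5\rho}6I$, and $\Gamma_\rho\le2(I-T^TT)$ by (2). Apply Lemma 6 to $\Gamma_\rho/2$ with $\varepsilon=\rho/12$, and double the result. This gives $\Gamma\ge0$ of rank at most $cd/\rho^4$ with
$$\|W(\Gamma)-W(\Gamma_\rho)\|\le\rho/6. \tag{12}$$
Thus $Z=W(\Gamma)-S$ lies between $\frac{2\rho}3I$ and $\rho I$. Lemma 3 realizes $\Sigma=Z(I+Z)^{-1}$, which satisfies (11). Finally, $G_1\le\Sigma^{-1}$ by (1). ∎

**Corollary 1.** Suppose Assumptions 1 and 2 hold. Let $m^\circ$ be the least number of redundant sensors giving $\bar\Sigma/4\le\Sigma\le\bar\Sigma/2$, and let $m^*$ be the least number giving $\Sigma\le\bar\Sigma/2$. Then
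$$\frac d4\le m^\circ\le cd,\qquad \frac d{1+\ln(2/\gamma)}\le m^*\le cd .$$

*Proof.* Apply Theorems 1 and 2 with $\rho=1/2$, and use $1+\ln8<4$. ∎

**Remark 2.** The lower bound on $m^*$ must depend on $\gamma$, as Section 5 shows. The exponent $4$ in Theorem 2 is not claimed to be optimal.

### 4.3 Replacing a given set of sensors

**Theorem 3.** Suppose Assumptions 1 and 2 hold. Let $G_1\ge0$, $\Sigma_1=\Sigma(G_1)$, $D=D(G_1)$ and $0<\varepsilon\le1$. There is a set of at most $cD/\varepsilon$ sensors which, added to the original network in place of $G_1$, gives
$$(\varepsilon/c)\,\Sigma_1\le\Sigma\le(1+\varepsilon)\Sigma_1 .$$

*Proof.* Assume $G_1=\tilde C^T\tilde C\neq0$. The plan is to amplify these sensors, compress their outputs causally, and then remove the memory of the compressor.

*Step 1: the whitening filter.* For $\theta\ge1$, let $y_1=\sqrt\theta\,\tilde Cx+\tilde v$. In this step, $C$, $P$ and $\Sigma$ refer to the network $(\bar y,y_1)$. Put $R=I+CPC^T$ and $F=(I-zA)^{-1}$. The stable filter $\Psi=[\Psi_0,\Psi_1]$ that maps $(\bar y,y_1)$ to the normalized innovation has inverse
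$$\Psi^{-1}=\big(I+C(F-I)PC^TR^{-1}\big)R^{1/2}.$$
Using $PC^TR^{-1}CP=P-\Sigma$ and $F-I=zFA$, one obtains
$$\Psi^{-1}\Psi^{-H}=I+CF\big(P-|z|^2A\Sigma A^T\big)F^HC^T=I+CFP_zF^HC^T .$$
The Woodbury identity, with continuity at the poles of $F$, gives
$$I-\Psi^H\Psi=C\big(C^TC+(I-zA)^HP_z^{-1}(I-zA)\big)^{-1}C^T\quad\text{in }\mathbb D. \tag{13}$$
Amplification increases $C^TC$ and decreases $P$. Hence $\|\Psi_1\|\le1$ and $\operatorname{tr}(I-\Psi_1^H\Psi_1)\le\theta D$ on the closed disc.

*Step 2: compression.* These bounds give
$$\int\|\Psi_1-\Psi_1(z)\|_F^2\,d\omega_z=\int\|\Psi_1\|_F^2\,d\omega_z-\|\Psi_1(z)\|_F^2\le\theta D .$$
Apply Lemma 1 to $\Psi_1^H$ with the norm $\max\{\|\cdot\|,\|\cdot\|_F/\sqrt{\theta D}\}$. There is $X\in H^\infty$ with $\|X\|\le c$ and $\|X-\Psi_1^H\|_F^2\le c\theta D$. On $\mathbb T$,
$$K:=I-X\Psi_1=(I-\Psi_1^H\Psi_1)-(X-\Psi_1^H)\Psi_1 .$$
Thus $\|K\|\le c$ and $\|K\|_F^2\le c\theta D$. Lemma 5 gives
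$$I-YX\Psi_1=UV,$$
where $\|Y\|\le c$ and $V$ has $m\le c\theta D$ rows.

*Step 3: estimation from the compressed data.* Start the process and all filters from rest. Signals are then formal power series, so unstable $A$ causes no difficulty. Let $\xi$ collect the normalized process noise, $\bar v$ and $\tilde v$. The normalized innovation is $\Psi_0\bar y+\Psi_1y_1=\Lambda\xi$. Here $\Lambda$ is stable, and $\Lambda\Lambda^H=I$ on $\mathbb T$ because the steady-state innovation is white. Define
$$\hat y=\theta^{-1/2}\big(UVy_1-YX\Psi_0\bar y\big)=\theta^{-1/2}\big(y_1-YX\Lambda\xi\big)=\tilde Cx+\theta^{-1/2}B\xi,$$
where $B=[0,0,I]-YX\Lambda$. One has $\|B\|\le c_1$ for an absolute constant $c_1\ge1$. Choose $\theta=c_1^2/\varepsilon$.

The steady-state filter designed for $G_1$ has error $\mathcal E\xi$, where $\mathcal E$ is stable and $\int\mathcal E\mathcal E^H\,d\omega_0=\Sigma_1$. Feed it with $(\bar y,\hat y)$. Its error becomes $\mathcal EM\xi$, where $M$ keeps the first two blocks of $\xi$ and replaces the third by $\theta^{-1/2}B\xi$. Since $\|M\|^2\le1+\varepsilon$, the error covariance is at most $(1+\varepsilon)\Sigma_1$ at every time. The real part of the estimate obeys the same bound. It uses only $\bar y$ and the $2m$ real signals $\operatorname{Re}(Vy_1)$ and $\operatorname{Im}(Vy_1)$.

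*Step 4: removing the memory.* Let $\Pi_k$ be the conditional covariance of $x_k$ given these data up to time $k$. Then $\Pi_k\le(1+\varepsilon)\Sigma_1$. Revealing the first noise sample turns the problem at time $k+1$ into the problem at time $k$, by linearity and time invariance. Hence $\Pi_{k+1}\ge\Pi_k$, and $\Pi_k$ has a limit $\Pi\le(1+\varepsilon)\Sigma_1$.

The data are causal functions of $(\bar y,y_1)$, so $\Pi\ge\Sigma(\theta G_1)$. Also $\Sigma(\theta G_1)\ge\Sigma_1/\theta$, since dividing all noise covariances by $\theta$ divides $\Sigma_1$ by $\theta$. In particular, $\Pi>0$.

Given the data up to time $k$ and $\bar y_{k+1}$, the covariance of $x_{k+1}$ is, for large $k$,
$$\Phi(\Pi_k)=\big((A\Pi_kA^T+Q)^{-1}+G_0\big)^{-1}.$$
Conditioning on $2m$ further Gaussian scalars gives $\Pi_{k+1}$. So $\Phi(\Pi_k)-\Pi_{k+1}$ is positive semidefinite of rank at most $2m$. These properties pass to the limit $\Phi(\Pi)-\Pi$, and hence to
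$$G'=\Pi^{-1}-\Phi(\Pi)^{-1}.$$
By (1), $\Sigma(G')=\Pi$. Thus $2m\le cD/\varepsilon$ ordinary sensors attain $\Pi$. ∎

**Remark 3.** The same factor $1+\varepsilon$ bounds the prior covariance and every weighted mean square error. The idea in Step 4, realizing a covariance by a memoryless sensor, is familiar from sequential rate-distortion theory [19].

**Remark 4.** If $A$ is stable and $\bar C=0$, then
$$D\le\max_{\mathbb T}\ \ln\det\big(I+\tilde CFQF^H\tilde C^T\big).$$
Indeed, in (13) with $\theta=1$, the trace is at most the harmonic function $-\ln|\det\Psi|^2$. So the required number of sensors is bounded in terms of the peak spectral density of the information collected.

**Remark 5.** The order $D/\varepsilon$ cannot be improved in general. Take $A=0$, $Q=I$, $\bar C=0$ and $G_1=2\varepsilon I$. Then $D\le2\varepsilon n$ and $(1+\varepsilon)\Sigma_1<I$. Fewer than $n$ sensors leave an eigenvalue of $\Sigma$ equal to $1$. Hence at least $D/(2\varepsilon)$ sensors are needed.

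### 4.4 A design algorithm

No running time is claimed for the constructions above. For Problem 1, a simple algorithm is available at a logarithmic cost in sensors.

**Algorithm 1.** Input: the system, $\rho\in(0,1/2]$ and $m$.

1. Compute $T$, $\hat Q$, $S$ and $\Gamma_\rho$.
2. If $m\ge n$, set $\Gamma=\Gamma_\rho$. Otherwise, draw independent standard Gaussian vectors $g_1,\dots,g_m$ and set $\Gamma=\frac1m\sum_j\Gamma_\rho^{1/2}g_jg_j^T\Gamma_\rho^{1/2}$.
3. If (12) fails, return to step 2. Otherwise set $Z=W(\Gamma)-S$.
4. Factor the matrix in (4) as $C_*^TC_*$ with at most $m$ rows, and output $\tilde C=C_*\bar\Sigma^{-1/2}$.

**Theorem 4.** Suppose Assumptions 1 and 2 hold. The output of Algorithm 1 satisfies (11). If $m\ge c\rho^{-2}d\ln^2(2n)$, each draw succeeds with probability at least $1/2$.

*Proof.* The first claim follows from the proof of Theorem 2. For the second, let $m<n$ and write $\Gamma_\rho^{1/2}=J\Delta$ with $J$ real and $\|J\|^2\le2$. Let $O_ia$ be the $i$th component of $Jh_a$. Then $\sum_iO_i^*O_i=W(\Gamma_\rho)\le2I$.

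By (9) and Lemma 1(c), there is $X\in H^\infty$ such that $K=I-\Theta X$ has $\|K\|_F^2\le cd$. Since $h_a\perp\Theta H^2$, every scalar $f\in H^2$ satisfies $\|O_i^*f\|\le\|fKJ^Te_i\|_{H^2}$. Thus $\sum_iO_iO_i^*\le cd\,I$.

All the ranges lie in the $n$-dimensional space of functions $q(z)/\det(I-zT)$ with $\deg q<n$. For $O_g=\sum_i(e_i^Tg)O_i$, the Gaussian series inequality [20, Thm. 4.1.1] therefore gives
$$\Pr(\|O_g\|^2>t)\le2n\,e^{-t/(cd)} .$$
Hence $W_j=O_{g_j}^*O_{g_j}$ satisfies $\mu:=\mathbb E\max_j\|W_j\|\le cd\ln(2n)$.

Now $W(\Gamma)=\frac1m\sum_jW_j$. Put $s=\mathbb E\|W(\Gamma)-W(\Gamma_\rho)\|$. Following Rudelson [21], symmetrize and apply the Rademacher form of the same inequality:
$$s\le\frac{c\sqrt{\ln(2n)}}m\,\mathbb E\Big\|\sum_jW_j^2\Big\|^{1/2}\le c\sqrt{\frac{\mu\,(s+2)\ln(2n)}m}.$$
For the stated $m$, this gives $s\le\rho/12$. Markov's inequality completes the proof. ∎

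## 5. Analytical Examples

**Strict but negligible improvement.** Let $A$ be diagonal with distinct entries $a_i\in(0,1/2]$, and let $Q=\bar C=I$. Then $T$ is diagonal, and its entries satisfy $t_i+1/t_i=a_i+2/a_i$. They are distinct and at most $1/4$, so $d\ge15n/16$. Also $\hat Q=\bar P^{-1}\ge\frac45I$, so $\gamma\ge4/5$.

Lemma 3, with $\Gamma$ a large multiple of the all-ones matrix, shows that one sensor can give $\Sigma<\bar\Sigma$. Yet by Theorem 1, any $m$ sensors leave a direction whose relative improvement is at most $\frac54e^{1-15n/(16m)}$.

**The poles do not determine the count.** Let $\bar C=0$. For a delay line driven by unit noise at its entrance, $\bar\Sigma=I$ and $I-T^TT$ has rank one, so $d=1$. For $A=0$ and $Q=I$, one has $d=n$. In both systems, all filter poles are zero.

**A lightly damped ring.** Let $A$ be $r$ times the cyclic shift, with $0<r<1$, $Q=(1-r^2)I$ and $\bar C=0$. Then $T=A$. The quantity in Definition 1 is a sum of $n$ terms. Each is at most $1$, and at most $1-r^2$ times a sample of a Poisson kernel. The samples are equally spaced, and those other than the two nearest the peak sum to at most $n$. Hence
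$$n(1-r^2)\le d\le2+n(1-r^2).$$
For $r^2=1-1/n$, a bounded number of sensors halves the error in all $n$ directions, although the process has $n$ independent noise sources.

For this value of $r$, one weak sensor per node, $G_1=(\beta/n)I$, gives $\Sigma_1\le\beta^{-1/2}I$. The same kernel estimate gives $D\le2+\beta$. By Theorem 3, these $n$ sensors can be replaced by $c(2+\beta)/\varepsilon$ sensors.

**The role of $\gamma$.** Let $A$ be diagonal with distinct entries in $[2,3]$, and let $\bar C=I$ and $Q=qI$. Then $d\ge3n/4$. As $q\to0$, one has $T\to A^{-1}$ and $S\to0$. A fixed small multiple $\Gamma$ of the all-ones matrix therefore gives $0<W(\Gamma)-S\le I$ for small $q$. So $m^*=1$, whereas $m^\circ\ge3n/16$.

## 6. Conclusion

For freely designed sensors, under controllability and detectability, the index $d$ gives up to absolute constants the number of redundant sensors needed to reduce the covariance by a factor between two and four in every direction. The effective dimension $D$ bounds the number needed to match any given set of redundant sensors within a factor $1+\varepsilon$, with the optimal worst-case order $D/\varepsilon$. Neither count involves the state dimension.

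Three questions are left open: the sharp dependence on $\rho$ in Theorem 2, a polynomial-time construction without logarithmic loss, and the corresponding counts under a prescribed Euclidean bound on each sensor row.
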